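# Kernel-type estimators and the range of extrapolation for multivariate exceedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the law of a random vector given that its last coordinate exceeds its upper $p$-quantile, where $p$ may be much smaller than $1/n$. The exceedances are assumed to converge, after normalization by a group of affine maps, to a law that charges no hyperplane. The extreme value index then becomes an affine vector field, whose eigenvalues may have any sign. We show that a number $\Delta\ge0$, determined by this field and the group, governs how small $p$ can be.

Suppose that the limit law satisfies a Fisher information condition and that the remainder at tail fraction $h$ is at most $h^\tau$. If $0<\Delta<1/2$ and the field is diagonalizable, uniformly consistent estimation is possible exactly when $p\gg n^{-(\Delta+\tau)/(\Delta(1+2\tau))}$. If $\Delta=1/2$, it is possible exactly when $np\log n\to\infty$. If $\Delta>1/2$, it is possible exactly when $np\to\infty$, so that no method reaches beyond the sample, even when the limit law is known. General remainders and Jordan blocks are also covered. For $0<\Delta<1/2$, and for $\Delta=0$ with real eigenvalues, we find the order of the local minimax risk. It is attained by a kernel-type estimator based on a multivariate von Mises condition, and an automatic bandwidth loses at most a factor $(\log\log n)^{1/2}$.

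*AMS subject classifications.* Primary 62G32, 62C20; secondary 60G70, 62H12.
*Key words and phrases.* Extreme value index, high risk scenario, extrapolation, minimax risk, adaptive estimation.

## 1. Introduction

Suppose that $Z_1,\dots,Z_n$ are independent observations from a law $P$ on $\mathbb R^d$, $d\ge1$. Write $z=(x,y)$, where $y$ is the last coordinate. For $0<h\le1$, let $P_h$ be the law of the fraction $h$ of $P$ with the largest values of $y$. That is,

$$hP_h=\chi P,\qquad \chi=1_{\{y>c\}}+\vartheta1_{\{y=c\}},\tag{1.1}$$

with $c$ and $\vartheta\in[0,1]$ chosen so that $\int\chi\,dP=h$. Balkema and Embrechts (2007) call $P_h$ a high risk scenario. We want to estimate $P_p$ when few or no observations come from it.

Let $\mathcal A$ be the group of invertible affine maps whose last component is an increasing function of $y$ alone. Fix a closed subgroup $G\subset\mathcal A$, with Lie algebra $\mathfrak g$. The choice of $G$ expresses what is known about the coordinates. We represent affine maps by matrices acting on $(z,1)$, regard $u\in\mathfrak g$ also as an affine vector field, and write $g\mu$ for the image of a measure $\mu$.

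The law $P$ is in the domain of attraction of $\pi$ if $g_h^{-1}P_h\to\pi$ weakly as $h\downarrow0$, for some $g_h\in G$. The limits in this theory are stable under raising the threshold [Balkema and Embrechts (2007), Section 14]. Accordingly, a *limit law* will be a probability measure $\pi$ that charges no hyperplane and satisfies

$$\pi_{e^{-s}}=e^{sv}\pi,\qquad s\ge0,\tag{1.2}$$

for some *generator* $v\in\mathfrak g$. If there are several generators, we take the one specified in Lemma 3.2. For $d=1$ and $G=\mathcal A$, the limit laws are the generalized Pareto distributions, and the slope $\gamma$ of $v$ is the extreme value index.

Groeneboom, Lopuhaä and de Wolf (2003) estimated $\gamma\in\mathbb R$ from the von Mises condition. They moved the derivatives onto a kernel, and obtained a ratio estimator that is consistent without any smoothness of $P$. They also discussed automatic bandwidth choice, and identified the estimation of a second-order parameter as the main obstacle. Lower bounds for estimating a positive index are due to Hall and Welsh (1984) and Drees (2001). Extrapolation with an estimated index was studied by Weissman (1978) and Smith (1987). The standard results on probabilities beyond the sample assume $\gamma>-1/2$ [de Haan and Ferreira (2006), Section 4.4].

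In higher dimensions, extrapolation has mostly been studied with each coordinate normalized separately. This applies to the failure probabilities of de Haan and Sinha (1999), and to the conditional models of Heffernan and Tawn (2004), Heffernan and Resnick (2007) and Fougères and Soulier (2012). Indices in unknown directions were estimated by Meerschaert and Scheffler (1999) for heavy tails, and by Virta, Lietzén, Viitasaari and Ilmonen (2020) for independent latent components. We know of no earlier result that determines how far scenarios can be extrapolated under general affine normalization.

In the present paper we determine this range. The loss is

$$\rho(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|,\qquad B=\{z:\theta\cdot z>t,\ y>c\},\tag{1.3}$$

where $\theta\in\mathbb R^d$ and $t,c\in[-\infty,\infty)$. It compares the joint exceedance probabilities of $y$ and an arbitrary linear combination, and it is invariant under $\mathcal A$. Define the linear map $A$ on $\mathfrak g$ by $Au=uv-vu$, so that $e^{sA}u=e^{-sv}ue^{sv}$. Put

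$$\Delta=\max\{\operatorname{Re}\lambda:\lambda\text{ an eigenvalue of }A\},\qquad W(s)=1+\int_0^s\|e^{rA}\|\,dr.\tag{1.4}$$

Since $Av=0$, we have $\Delta\ge0$ and $W(s)\ge1+s$. An error $u$ in the normalization at level $h$ becomes $e^{sA}u$ at level $he^{-s}$, whereas the sampling error grows like $e^{s/2}$. This suggests comparing $\Delta$ with $1/2$.

Suppose that $\pi$ satisfies the Fisher information condition (CR) of Section 5, and consider all $P$ for which each $P_h$ is within $h^\tau$ of $G\pi$. We prove that $P_{p_n}$ can be estimated uniformly consistently if and only if

$$\begin{cases}
p_n\,n^{(\Delta+\tau)/(\Delta(1+2\tau))}\to\infty,&0<\Delta<1/2,\ A\text{ diagonalizable},\\
np_n\log n\to\infty,&\Delta=1/2,\\
np_n\to\infty,&\Delta>1/2.
\end{cases}\tag{1.5}$$

For $d=1$, the condition $\Delta<1/2$ is the familiar $\gamma>-1/2$. For $G=\mathcal A$ and $d\ge2$, differences between indices also enter $\Delta$. Extrapolation can therefore be impossible even when all indices are positive.

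Section 2 introduces the estimator, and Section 3 proves its consistency on the whole domain of attraction of any limit law. Section 4 bounds the extrapolation error. Section 5 gives the lower bounds, and Section 6 treats the case $\Delta=1/2$. Examples follow in Section 7. In Section 8 we select the bandwidth without estimating a second-order parameter.

## 2. Defining the estimator

In one dimension, the von Mises condition says that the slope of $(1-F)/F'$ tends to $\gamma$. In the limit, the density $\varphi$ satisfies $(v\varphi)'+\varphi=0$ with $v$ affine. The multivariate version is $\operatorname{div}(v\varphi)+\varphi=0$. Following Groeneboom, Lopuhaä and de Wolf (2003), we use it only after integration by parts, so that no density is needed.

Let $\pi$ be a limit law. By (1.2), its last coordinate has a finite lower endpoint $y_0$, and $y_s=e^{sv}(y_0)$ satisfies $\pi\{y>y_s\}=e^{-s}$. In particular, the last component of $v$ is positive at $y_0$. If $f$ is bounded and vanishes for $y<c$, where $c>y_0$, then

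$$\int f\circ e^{sv}\,d\pi=e^s\int f\,d\pi\qquad\text{whenever }s\ge0,\ y_s\le c.\tag{2.1}$$

If, moreover, $f\in C^1$ and $(1+|z|)|\nabla f|$ is bounded, differentiation gives

$$\int L_vf\,d\pi=0,\qquad\text{where }L_uf=u\cdot\nabla f-f.\tag{2.2}$$

These equations are linear in $v$, and we solve their empirical version by least squares.

To standardize the data, we use the location and scatter M-functional of the multivariate $t$ likelihood with two degrees of freedom. It is affinely equivariant, and it is defined and weakly continuous on a weakly open set containing all laws that charge no hyperplane [Kent and Tyler (1991), Dudley, Sidenko and Wang (2009)]. Its location is a weighted mean with strictly positive weights. Let $a_\mu\in\mathcal A$ be the map, with upper triangular linear part and positive diagonal, for which $a_\mu^{-1}\mu$ has location $0$ and scatter $I$.

Let $\mathcal H$ be the Sobolev space $H^{d+2}(\mathbb R^d)$, normed so that its reproducing kernel $K$ has Fourier transform $(1+|\cdot|^2)^{-d-2}$. Let $w(z)=\exp(-|z|^2-1/y)1_{\{y>0\}}$, and define

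$$J_\mu(u)=\sup_{\|\phi\|_{\mathcal H}\le1}\left|\int L_u\big((w\phi)\circ a_\mu^{-1}\big)\,d\mu\right|.$$

Let $\hat P_h$ be obtained from the empirical measure as in (1.1). Our estimators are

$$\hat v_h\in\operatorname*{arg\,min}_{u\in\mathfrak g}J_{\hat P_h}(u),\qquad
\hat P_{h,p}=\exp\{\log(h/p)\,\hat v_h\}\,\hat P_h,\quad 0<p\le h.\tag{2.3}$$

Any measurable choice of minimizer is allowed. We put $\hat v_h=0$ if the standardization is undefined. Thus the $nh$ most extreme observations are transported along the estimated flow.

The minimizer is explicit. Put $\mu=\hat P_h$ and

$$\mathcal K(z,z')=w(a_\mu^{-1}z)\,w(a_\mu^{-1}z')\,K(a_\mu^{-1}z-a_\mu^{-1}z').$$

The coefficient vector $c$ of $\hat v_h$ in a basis $(u_i)$ of $\mathfrak g$ solves $\hat Qc=\hat q$, where

$$\hat Q_{ij}=\iint(u_i\cdot\nabla_z)(u_j\cdot\nabla_{z'})\mathcal K\,d\mu\,d\mu,\qquad
\hat q_i=\iint(u_i\cdot\nabla_z)\mathcal K\,d\mu\,d\mu.$$

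This use of a reproducing kernel is borrowed from minimum Stein discrepancy estimation [Barp et al. (2019)].

For $g\in\mathcal A$, the maps $a_{g\mu}$ and $ga_\mu$ differ by an orthogonal transformation of $x$, which preserves $w$ and the norm of $\mathcal H$. Hence

$$J_{g\mu}(gug^{-1})=J_\mu(u).\tag{2.4}$$

## 3. Consistency

From now on $\pi$ is a fixed limit law. By (2.4), after transforming the data and conjugating $G$, we may assume $a_\pi=I$. Then $y_0<0$ and $\pi\{y>0\}>0$. Positive constants $C,c,\eta$ may change from line to line. Unless stated otherwise, they depend only on $\pi$ and $G$.

Since $\pi$ charges no hyperplane, weak convergence to $\pi$ is uniform over intersections of two halfspaces [Ranga Rao (1962)]. It is therefore equivalent to convergence in $\rho$. Define

$$\delta_P(h)=\sup_{q\le h}\inf_{g\in G}\rho(P_q,g\pi),\qquad \xi_h=\rho(\hat P_h,P_h).$$

Then $P$ is in the domain of attraction of $\pi$ if and only if $\delta_P(h)\to0$.

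**LEMMA 3.1.** *Let $\mu,\mu',P$ be arbitrary laws. The following hold with $C$ depending only on $d$.*

(i) $\rho(\mu_h,\mu'_h)\le2\rho(\mu,\mu')/h$.

(ii) *If $f$ is continuous and $\|f\|_*=\sum_{|j|\le d+1}\int(1+|z|)|\partial^jf|\,dz<\infty$, then $|\int f\,d(\mu-\mu')|\le C\|f\|_*\,\rho(\mu,\mu')$.*

(iii) *For $t\ge0$, we have $\xi_h\le C\{(1+t)/(nh)\}^{1/2}$ with probability at least $1-e^{-t}$. In particular, $E\xi_h\le C(nh)^{-1/2}$.*

PROOF. Write $h\mu'_h=\chi\mu'$ as in (1.1). The measure $\chi\mu-h\mu_h$ has one sign, and its total mass is $\int\chi\,d(\mu-\mu')$. Hence

$$h\rho(\mu_h,\mu'_h)\le2\sup_B\left|\int_B\chi\,d(\mu-\mu')\right|.\tag{3.1}$$

Each $\chi1_B$ is a convex combination of an indicator from (1.3) and a monotone limit of such indicators. This gives (i).

For (ii), the Fourier transform $\hat f$ and its gradient are bounded by $C\|f\|_*(1+|\cdot|)^{-d-1}$. Inversion in polar coordinates gives

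$$f(z)=c\int_{|\theta|=1}\psi_\theta(\theta\cdot z)\,d\theta,\qquad
\psi_\theta(t)=\int_{\mathbb R}\hat f(\lambda\theta)|\lambda|^{d-1}e^{i\lambda t}\,d\lambda.$$

The function $\lambda|\lambda|^{d-1}\hat f(\lambda\theta)$ and its derivative have $L^2$-norms at most $C\|f\|_*$. By the Plancherel and Cauchy–Schwarz relations, $\int|\psi_\theta'|\le C\|f\|_*$. Integration by parts in the variable $\theta\cdot z$ proves (ii).

For (iii), apply (3.1) to the empirical measure and $P$. The functions $\chi1_B$ form a VC class with envelope $\chi$, and $\int\chi^2dP\le h$. The supremum in (3.1) therefore has expectation at most $C(h/n)^{1/2}$ [van der Vaart and Wellner (1996), Theorem 2.14.1]. By the inequality of Bousquet (2002), with probability at least $1-e^{-t}$ it is at most twice its expectation plus $(2ht/n)^{1/2}+2t/n$. Since $\xi_h\le1$, we need only consider $t\le nh$, and (iii) follows. $\square$

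Let $S=\{g\in G:g\pi=\pi\}$, with Lie algebra $\mathfrak s$. Since $a_\pi=I$, the group $S$ is a compact group of orthogonal transformations of $x$. The form $\operatorname{tr}(uu')$ is negative definite on $\mathfrak s$. Consequently

$$\mathfrak g=\mathfrak s\oplus\mathfrak m,\qquad
\mathfrak m=\{u\in\mathfrak g:\operatorname{tr}(uu')=0\text{ for all }u'\in\mathfrak s\}.$$

Every $g\in G$ near $S$ lies in $e^{m(g)}S$ for a unique small $m(g)\in\mathfrak m$, which depends smoothly on $g$. The first part of the next lemma is an analog of the commuting exponent of Hudson, Jurek and Veeh (1986).

**LEMMA 3.2.** (i) *There is exactly one generator $v$ in $\mathfrak m$. It commutes with $S$, and $A\mathfrak s=0$, $A\mathfrak g\subset\mathfrak m$.*

(ii) *There is a smooth vector-valued function $f$, with compact support in $\{y>0\}$, such that the derivative $D$ of $\Phi(g)=\int f\circ g\,d\pi$ at $I$ is injective on $\mathfrak m$.*

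(iii) *If $g\in G$ and either $\operatorname{dist}(g,S)\le\eta$ or $\rho(g\pi,\pi)\le\eta$, then $m(g)$ is defined and*

$$c|m(g)|\le|\Phi(g)-\Phi(I)|\le C\rho(g\pi,\pi).\tag{3.2}$$

PROOF. Start with any generator $v$. Every element of $S$ preserves $\pi_{e^{-s}}=e^{sv}\pi$, so $e^{-sv}Se^{sv}\subset S$ for $s\ge0$. These two compact Lie groups have the same dimension and the same number of components. They are therefore equal.

We claim that, for $u\in\mathfrak g$,

$$\int u\cdot\nabla f\,d\pi=0\ \text{ for all }f\in C_c^\infty(\{y>0\})\quad\Longrightarrow\quad u\in\mathfrak s.\tag{3.3}$$

Take $f(z)=\psi(y)\psi_0(z/R)$, where $\psi(0)=0$, $\psi'\in C_c^\infty(0,\infty)$, and $\psi_0$ is a smooth cutoff equal to $1$ near $0$. As $R\to\infty$, dominated convergence gives $\int u_d(y)\psi'(y)\,d\pi=0$. Thus the affine function $u_d$ vanishes identically, and the flow of $u$ preserves $\{y>0\}$. Applying the hypothesis to $f\circ e^{ru}$ shows that this flow preserves the conditional law of $\pi$ on $\{y>0\}$. That law is $e^{sv}\pi$ for some $s$. Hence $e^{ru}\in e^{sv}Se^{-sv}=S$, which proves (3.3). Since $\mathfrak m$ is finite-dimensional, (ii) follows.

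For $u\in\mathfrak s$, the Lie product formula gives $e^{s(v+u)}\in e^{sv}S$, so $v+u$ is a generator. Conversely, two generators differ by an element of $\mathfrak s$, by (2.2) and (3.3). Exactly one generator $v$ therefore lies in $\mathfrak m$. For $\sigma\in S$, the generator $\sigma v\sigma^{-1}$ also lies in $\mathfrak m$, and so equals $v$. It follows that $A\mathfrak s=0$ and that $\operatorname{tr}((Au)u')=-\operatorname{tr}(u\,Au')=0$ for $u'\in\mathfrak s$. This proves (i).

If $\rho(g_j\pi,\pi)\to0$, continuity of the location and scatter shows that $(g_j)$ is relatively compact in $G$. All its limit points are in $S$. It thus suffices to prove (3.2) near $S$. There $\Phi(g)=\Phi(e^{m(g)})$, so the first inequality follows from (ii). The second is Lemma 3.1(ii). $\square$

When $\mathfrak s\ne0$, the limiting least squares problem is singular, and we have no bound on its empirical solution. The next lemma shows that the flow of that solution is nevertheless accurate.

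**LEMMA 3.3.** *There is an $s_0\in(0,1]$ with the following property. If $\rho(\mu,\pi)\le\varepsilon\le\eta$ and $u$ minimizes $J_\mu$ over $\mathfrak g$, then, for $0\le s\le s_0$,*

$$e^{su}\in e^{sv}e^{m_s}S\qquad\text{with }m_s\in\mathfrak m,\ |m_s|\le C\varepsilon.$$

PROOF. For small $\eta$, the map $a_\mu$ is as close to $I$ as we wish. The functions $(w\phi)\circ a_\mu^{-1}$ then satisfy (2.2). By the Cauchy–Schwarz inequality, their images under $L_v$ have $\|\cdot\|_*$-norm at most $C\|\phi\|_{\mathcal H}$. Lemma 3.1(ii) gives

$$J_\mu(u)\le J_\mu(v)\le C\varepsilon.$$

Take $f$ from Lemma 3.2 and a small compact neighborhood $\mathcal N$ of $S$ in $G$. For $g\in\mathcal N$, the functions $f\circ g$ and $f\circ g\circ a_\mu$ are supported in a fixed compact subset of $\{y>0\}$. The components of $(f\circ g\circ a_\mu)/w$ are therefore bounded in $\mathcal H$, and

$$\left|\int L_u(f\circ g)\,d\mu\right|\le C\varepsilon,\qquad g\in\mathcal N.\tag{3.4}$$

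Put $g_s=e^{su}e^{-sv}$. Choose $s_0$ and $\eta_1$ so small that $y_{s_0}<0$ and that, for $s\le s_0$, the inequality $\operatorname{dist}(g_s,S)\le\eta_1$ implies both (3.2) and $g_s,e^{su}\in\mathcal N$. Suppose that this inequality holds throughout $[0,s]$. Then (2.1), Lemma 3.1(ii) and (3.4) give

$$\begin{aligned}
\Phi(g_s)&=e^{-s}\int f\circ e^{su}\,d\pi=e^{-s}\int f\circ e^{su}\,d\mu+O(\varepsilon)\\
&=\int f\,d\mu+\int_0^se^{-r}\int L_u(f\circ e^{ru})\,d\mu\,dr+O(\varepsilon)=\Phi(I)+O(\varepsilon).
\end{aligned}$$

The constants do not depend on $u$. By (3.2), $|m(g_s)|\le C\varepsilon$, so $\operatorname{dist}(g_s,S)\le\eta_1/2$ if $\eta$ is small. Since $g_0=I$ and $g_s$ is continuous, the bound holds on all of $[0,s_0]$. Finally,

$$e^{su}\in e^{m(g_s)}Se^{sv}=e^{sv}\exp\{e^{sA}m(g_s)\}S.\qquad\square$$

**THEOREM 3.1 (Consistency).** *Let $P$ be in the domain of attraction of a limit law $\pi$, and let $h\to0$, $nh\to\infty$. The ordered real parts of the eigenvalues of the linear part of $\hat v_h$ converge in probability to those of $v$. The number obtained from $\hat v_h$ as in (1.4) converges in probability to $\Delta$. The slopes of the last components of $\hat v_h$ and $v$ satisfy*

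$$\hat\gamma_h-\gamma=O_P\big((nh)^{-1/2}+\delta_P(h)\big).$$

PROOF. By (2.4) and Lemmas 3.1 and 3.3, a $G$-conjugate of $e^{s_0\hat v_h}$ is within $O_P((nh)^{-1/2}+\delta_P(h))$ of the compact set $e^{s_0v}S$. Each $\sigma\in S$ commutes with $e^{s_0v}$ and has eigenvalues of modulus one, both on $\mathbb R^d$ and when acting on $\mathfrak g$ by conjugation. Multiplication by $\sigma$ therefore does not change the moduli of the eigenvalues. Continuity of eigenvalues gives the first two assertions. The third follows because $S$ fixes $y$. $\square$

## 4. The extrapolation error

Call a sequence $(g_j)$ in $G$ an *$\varepsilon$-chain with step* $a\in(0,1]$ if

$$g_{j+1}\in g_je^{av}e^{u_j}S\qquad\text{with }u_j\in\mathfrak g,\ |u_j|\le\varepsilon.$$

Errors along a chain obey a linear recursion.

**LEMMA 4.1.** *Let $\varepsilon\le\eta$.*

(i) *If $\rho(P_{he^{-ja}},g_j\pi)\le\varepsilon$ for all $j$, then $(g_j)$ is a $C\varepsilon$-chain.*

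(ii) *If $(g_j)$ is an $\varepsilon$-chain and $g_j\in e^{jav}e^{m_j}S$, with $m_j\in\mathfrak m$ and $|m_j|\le\eta$, then $g_{j+1}\in e^{(j+1)av}e^{m_{j+1}}S$, with $m_{j+1}\in\mathfrak m$ and*

$$m_{j+1}=e^{aA}m_j+O(\varepsilon).\tag{4.1}$$

PROOF. By (1.2) and Lemma 3.1(i), $\rho(g_je^{av}\pi,g_{j+1}\pi)\le(2e+1)\varepsilon$. Now (i) follows from (3.2).

For (ii), write $g_j=e^{jav}e^{m_j}\sigma$ with $\sigma\in S$. Since $\sigma$ commutes with $v$,

$$g_{j+1}\in e^{(j+1)av}\exp(e^{aA}m_j)\exp(\sigma u_j\sigma^{-1})S.$$

We have $e^{aA}m_j\in\mathfrak m$, and $m(\cdot)$ is Lipschitz near $I$. This gives (4.1). $\square$

Put $\omega(t)=t+\sup\{\rho(e^u\pi,\pi):u\in\mathfrak g,\ |u|\le t\}$. For every limit law, $\omega(t)\to0$ as $t\downarrow0$. For rates we use the condition

(CL) $\quad\omega(t)\le Ct$ for all $t>0$.

**THEOREM 4.1 (Extrapolation error).** *For every limit law $\pi$ there is a constant $C$ such that, for every $P$, every sample and all $0<p\le h\le1$,*

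$$\rho(\hat P_{h,p},P_p)\le2\,\omega\Big(C\{\delta_P(h)+\xi_h\}\,W\big(\log(h/p)\big)\Big).\tag{4.2}$$

*Under* (CL), *it follows that*

$$E\rho(\hat P_{h,p},P_p)\le C\{\delta_P(h)+(nh)^{-1/2}\}\,W\big(\log(h/p)\big).\tag{4.3}$$

PROOF. The case $p=h$ is immediate. Let $s=\log(h/p)>0$ and $\varepsilon>\delta_P(h)+\xi_h$. Since $\rho\le1$ and $\omega(t)\ge t$, we may assume that $\varepsilon W(s)$ is smaller than any given constant. Put $l=\lceil s/s_0\rceil$ and $a=s/l$. Either $l=1$ or $a\ge s_0/2$, so

$$\sum_{j<l}\|e^{jaA}\|\le CW(s).$$

Choose $g_j\in G$ with $\rho(P_{he^{-ja}},g_j\pi)\le\varepsilon$. By (2.4) we may take $g_0=I$, and then $\rho(\hat P_h,\pi)\le2\varepsilon$. By Lemmas 4.1(i) and 3.3, both $(g_j)$ and $(e^{ja\hat v_h})$ are $C\varepsilon$-chains starting at $I$. Induction in (4.1) shows that, for either chain, all $m_j$ with $j\le l$ are defined and bounded by $C\varepsilon W(s)$. Hence $g_l\pi$ and $e^{s\hat v_h}\pi$ are of the forms $e^{sv}e^m\pi$ and $e^{sv}e^{m'}\pi$, with $|m|,|m'|\le C\varepsilon W(s)$. By invariance of $\rho$,

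$$\rho(\hat P_{h,p},P_p)\le3\varepsilon+\rho(e^m\pi,\pi)+\rho(e^{m'}\pi,\pi).$$

This proves (4.2), and Lemma 3.1(iii) gives (4.3). $\square$

## 5. Lower bounds

Let $b$ be a positive, continuous, nondecreasing function on $(0,1]$ with $b(0+)=0$. Define

$$\mathcal D(\pi,b)=\Big\{P:\inf_{g\in G}\rho(P_h,g\pi)\le b(h)\text{ for all }h\Big\}.$$

For large $n$, define $h_n$ and $\varepsilon_n$ by

$$\varepsilon_n=b(h_n)=(nh_n)^{-1/2}.$$

Then $h_n\to0$ and $nh_n\to\infty$. To allow for an unknown limit law, let $\mathcal P_n$ be the union of the classes $\mathcal D(\pi',b)$ over all limit laws $\pi'$ with $\rho(\pi',\pi)\le\varepsilon_n$. Every $P\in\mathcal P_n$ has $\delta_P(h_n)\le2\varepsilon_n$. The local minimax risk is

$$R_n(p)=\inf_{\tilde P}\sup_{P\in\mathcal P_n}E_P\,\rho(\tilde P,P_p),$$

where the infimum is over all estimators, including those that use $\pi$ and $b$.

If $Z$ has law $\pi$, define $T$ by letting $y_T$ be its last coordinate. Then $T$ is standard exponential. By (1.2), the law of $Z^0=e^{-Tv}Z=(X^0,y_0)$ given $T>s$ does not depend on $s$. Thus $Z=e^{Tv}Z^0$, with $T$ and $Z^0$ independent. Our regularity condition, which is void for $d=1$, is

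(CR) $\quad X^0$ has a density $\psi^2$, with $\psi\ge0$ weakly differentiable and $\int(1+|x|^2)|\nabla\psi|^2dx<\infty$.

The alternatives will be the laws $\pi^\beta$ of $\beta(T)Z^0$, where $\beta$ is a continuous, piecewise smooth path in $G$ with $\beta(0)=I$. Put $u(r)=\beta(r)^{-1}\beta'(r)$. We require $|u(r)-v|\le\eta$, so that the last coordinate is strictly increasing in $T$. Write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, and let $\mathrm{TV}$ denote total variation distance.

**LEMMA 5.1.** *Assume* (CR). *Let $k\le1$ be a nondecreasing function with*

$$1\wedge\big(|e^{-rv}\beta(r)-I|+|u(r)-v|\big)\le k(r).$$

*Then*

$$H^2(\pi^\beta,\pi)\le C\int_0^\infty k(r)^2e^{-r}dr,\qquad
\mathrm{TV}(\pi^\beta,\pi)\le C\int_0^\infty k(r)e^{-r}dr.$$

PROOF. Affine maps act unitarily on square roots of densities. By (CR), the derivative of this action at $\psi$ exists in $L^2$. So if $g$ is near $I$ and preserves the hyperplane $y=y_0$, the laws of $gZ^0$ and $Z^0$ have Hellinger distance $O(|g-I|)$.

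Let $r_1=\inf\{r:k(r)>\eta\}$. For $r<r_1$, define $r'\ge0$ by $y_{r'}=\beta(r)(y_0)$. Since $v_d(y_0)>0$, such an $r'$ exists and $r'=r+O(k(r))$. The map $g=e^{-r'v}\beta(r)$ preserves $y=y_0$ and equals $I+O(k(r))$.

At the level $y_{r'}$, the ratio of the densities of the last coordinate under $\pi^\beta$ and $\pi$ is

$$e^{r'-r}\,\frac{v_d(y_0)}{g_{dd}\,u(r)_d(y_0)}=1+O(k(r)),$$

where $g_{dd}$ is the slope of the last component of $g$. The two conditional laws at this level are the images under $e^{r'v}$ of the laws of $gZ^0$ and $Z^0$. Their Hellinger distance, and hence their total variation distance, is $O(k(r))$. Integration gives the stated bounds for the levels with $r<r_1$.

The higher levels have mass $O(e^{-r_1})$ under both laws, and $e^{-r_1}\le\eta^{-i}\int k(r)^ie^{-r}dr$ for $i=1,2$. $\square$

Our main path is

$$\beta(r)=e^{\delta(r\wedge1)N}e^{rv},\qquad N\in\mathfrak g,\ |N|=1,\tag{5.1}$$

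with $\delta>0$ small. For this path we may take $k(r)=1\wedge C\delta\sup_{t\le r}|e^{tA}N|$, and

$$(\pi^\beta)_{e^{-s}}=e^{sv}\exp(\delta e^{sA}N)\pi,\qquad s\ge1.\tag{5.2}$$

If $\Delta<1$, Lemma 5.1 gives $\mathrm{TV}(\pi^\beta,\pi)\le C\delta$. Taking $s=1$ in (5.2) and using Lemma 3.1(i), we see that *(CR) and $\Delta<1$ imply (CL)*.

As in Hall and Welsh (1984), we alter only the tail. For $h=e^{-r}$, put

$$P'=\pi-h\pi_h+he^{rv}\pi^\beta.\tag{5.3}$$

Then $P'_q=e^{rv}(\pi^\beta)_{q/h}$ for $q\le h$. Directly and by Lemma 3.1(i),

$$H^2(P',\pi)=hH^2(\pi^\beta,\pi),\qquad
\rho(P'_q,\pi_q)\le2e\,\mathrm{TV}(\pi^\beta,\pi)\quad\text{for }q\ge h/e.\tag{5.4}$$

For the path (5.1), we also have $P'_q\in G\pi$ for all $q\le h/e$.

Note that $\pi\in\mathcal D(\pi,b)$. Whenever $P'\in\mathcal P_n$, Le Cam's two-point inequality gives

$$R_n(p)\ge\tfrac14\,\rho(P'_p,\pi_p)\,\{1-H^2(P',\pi)/2\}^{2n}.\tag{5.5}$$

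**THEOREM 5.1 (Minimax risk).** *Assume* (CR). *Suppose that $0<\Delta<1/2$, or that $\Delta=0$ and $v$ has real eigenvalues. Then, for large $n$ and uniformly in $0<p\le h_n$,*

$$R_n(p)\asymp1\wedge\varepsilon_nW\big(\log(h_n/p)\big).$$

*The estimator $\hat P_{h_n,p}$ attains this order. If $\Delta>0$, the same holds with $\mathcal P_n$ replaced by $\mathcal D(\pi,b)$.*

PROOF. Since (CL) holds, the upper bound is (4.3).

Suppose first that $\Delta>0$. By the Jordan decomposition, $W(s)\asymp\|e^{sA}\|\asymp\|e^{sA}|_{\mathfrak m}\|$. Put $h=eh_n$ and $s=\log(h/p)$. Choose a unit vector $N\in\mathfrak m$ with $|e^{sA}N|\ge cW(s)$, and use (5.1) and (5.3) with

$$\delta=\eta\min\{\varepsilon_n,1/W(s)\}.\tag{5.6}$$

Because $\Delta<1/2$, Lemma 5.1 gives $H^2(\pi^\beta,\pi)\le C\delta^2$. For small $\eta$, (5.4) shows that $\rho(P'_q,\pi_q)\le\varepsilon_n\le b(q)$ for $q\ge h_n$. Thus $P'\in\mathcal D(\pi,b)$, and $nH^2(P',\pi)\le C$. By (5.2) and (3.2), $\rho(P'_p,\pi_p)\ge c\delta W(s)$. The lower bound now follows from (5.5).

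Next let $\Delta=0$ and let $v$ have real eigenvalues. Then $A$ has real eigenvalues too. Let $\ell\ge1$ be the size of its largest Jordan block on $\mathfrak m$ for the eigenvalue $0$. We have $W(s)\le C(1+s)^\ell$. For a unit vector $N\in\mathfrak m$ with $A^\ell N=0\ne A^{\ell-1}N$, it follows that

$$\left|\int_0^se^{rA}N\,dr\right|\ge cW(s)\qquad\text{for large }s.$$

Take $\beta(r)=e^{r(v+\delta N)}$. Then $\pi'=\pi^\beta$ has a density and is a limit law. The matrix $\kappa(r)=e^{-rv}\beta(r)$ solves $\kappa'=\delta(e^{rA}N)\kappa$. As long as $\delta W(r)\le1$, Gronwall's inequality gives

$$\kappa(r)=I+\delta\int_0^re^{tA}N\,dt+O\big(\delta^2W(r)^2\big).$$

Lemma 5.1 yields $H^2(\pi',\pi)\le C\delta^2$.

Use (5.3) with $h=e^{s_1}h_n$, where $s_1$ is a large constant. Put $s=\log(h/p)$ and define $\delta$ by (5.6). We have $P'_q\in G\pi'$ for $q\le h$. For $q>h$, the distance from $P'_q$ to $G\pi'$ is at most $C\delta$, by (5.4). Thus $P'\in\mathcal P_n$ for small $\eta$, and $nH^2(P',\pi)$ is bounded. Finally, by (3.2),

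$$\rho(P'_p,\pi_p)\ge\rho(\kappa(s)\pi,\pi)-\rho(\pi',\pi)\ge c\delta W(s)-C\delta^2W(s)^2-C\delta.$$

These constants do not depend on $s_1$, and $W(s)\ge s_1$. For large $s_1$ and small $\eta$, the right side is at least $c\delta W(s)/2$. Apply (5.5). $\square$

**THEOREM 5.2 (No extrapolation).** *Assume* (CR) *and $\Delta>1/2$. Then $R_n(p_n)\to0$ if and only if $np_n\to\infty$. The same holds with $\mathcal P_n$ replaced by $\mathcal D(\pi,b)$.*

PROOF. If $np_n\to\infty$, use $\hat P_{p_n}$ and Lemma 3.1(iii). Otherwise, pass to a subsequence on which $np_n$ is bounded.

Take a unit vector $N$ in the real span of the real and imaginary parts of an eigenvector of $A$ whose eigenvalue has real part $\Delta$. Then

$$N\in\mathfrak m,\qquad|e^{rA}N|\asymp e^{\Delta r}.\tag{5.7}$$

Use (5.1) and (5.3) with $h=1$ and $\delta=\eta p_n^\Delta$. Since $\Delta>1/2$,

$$H^2(P',\pi)\le C\int_0^\infty(1\wedge\delta e^{\Delta r})^2e^{-r}dr\le C\delta^{1/\Delta}\le Cp_n.$$

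In particular, $\mathrm{TV}(P',\pi)\to0$, and (5.4) shows that $P'\in\mathcal D(\pi,b)$ eventually. By (5.2) and (3.2), $\rho(P'_{p_n},\pi_{p_n})\ge c\eta$. The right side of (5.5) is thus bounded away from zero. $\square$

Both laws in this proof satisfy $P_h\in G\pi$ exactly for $h\le1/e$. The obstruction therefore remains when there is no bias in the tail and the limit law is known.

## 6. The critical case

When $\Delta=1/2$, all levels carry comparable information about the fastest growing errors. Averaging over levels gains a logarithm, as it does in the endpoint problem of Woodroofe (1972). Unlike (2.3), the estimator used in this section depends on $\pi$, which the definition of $R_n$ permits.

**THEOREM 6.1.** *Assume* (CR) *and $\Delta=1/2$. Then $R_n(p_n)\to0$ if and only if*

$$np_n\log(nh_n)\to\infty.$$

*The same holds with $\mathcal P_n$ replaced by $\mathcal D(\pi,b)$.*

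PROOF. Write $p=p_n$, $L=\log(nh_n)$ and $\varepsilon=\varepsilon_n=e^{-L/2}$.

*Necessity.* Suppose that $npL$ is bounded along a subsequence, so that $np\to0$. Take $N$ as in (5.7), and use (5.1) and (5.3) with $h=eh_n$ and $\delta=\eta(p/h)^{1/2}$. Then $\mathrm{TV}(\pi^\beta,\pi)\le C\delta=o(\varepsilon)$, so $P'\in\mathcal D(\pi,b)$ eventually. By Lemma 5.1,

$$nH^2(P',\pi)\le Cnh\delta^2\log(1/\delta)\le Cnp\{1+L+\log(1/np)\}=O(1).$$

Since $\rho(P'_p,\pi_p)\ge c\eta$, (5.5) shows that the risk does not tend to zero.

*Sufficiency.* Suppose that $npL\to\infty$. Along subsequences with $np\to\infty$ we use $\hat P_p$, so we may assume that $np$ is bounded. With $s=\log(h_n/p)$,

$$s\sim L,\qquad\varepsilon^2e^s=(np)^{-1}=o(L),\qquad e^{-s/2}=O(\varepsilon).\tag{6.1}$$

Split the sample into two halves. From the first half, choose $\hat g\in G$ minimizing $\rho(\hat P_{h_n},g\pi)$ to within $\varepsilon$. For large $M$, we have $\rho(P_{h_n},\hat g\pi)\le M\varepsilon$ with probability at least $1-C/M$. Condition on the first half, assume this event, and transform by $\hat g^{-1}$. The bounds below are uniform over $\mathcal P_n$, with constants that may depend on $M$ and on the bound for $np$.

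Let $r$ run through the multiples of $a=s/\lceil s\rceil$ in $[0,s]$, and put $q_r=h_ne^{-r}$. Choose $g_r\in G$ with $g_0=I$ and $\rho(P_{q_r},g_r\pi)\le C\varepsilon$. Let $r_1$ be the last grid point not exceeding $L/4$. By Lemma 4.1, for $r\le r_1$,

$$g_r\in e^{rv}e^{m_r}S,\qquad m_{r+a}=e^{aA}m_r+O(\varepsilon),\qquad|m_r|\le L^C\varepsilon^{3/4}.\tag{6.2}$$

We first estimate these displacements. Take $f,\Phi,D$ from Lemma 3.2, and let $D^-$ be a left inverse of $D|_{\mathfrak m}$. Using the $n'$ observations of the second half, put

$$\tilde m_r=D^-\Big(\frac1{n'q_r}\sum_if(e^{-rv}Z_i)-\Phi(I)\Big).$$

The law $e^{-rv}P_{q_r}$ is close to $\pi$, and hence charges $\{y\le0\}$. Consequently $P=q_rP_{q_r}$ on $e^{rv}\{y>0\}$. The average in the last display therefore has expectation $\Phi(e^{m_r})+O(\varepsilon)$. Since $|m_r|^2=O(\varepsilon)$,

$$\tilde m_r=m_r+\zeta_r+O(\varepsilon),\qquad E\zeta_r=0,\qquad
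|\operatorname{Cov}(\zeta_r,\zeta_{r'})|\le\frac{C(q_r\wedge q_{r'})}{nq_rq_{r'}}=C\varepsilon^2e^{r\wedge r'}.\tag{6.3}$$

Next we average over levels. For each eigenvalue $\lambda$ of $A$ with real part $1/2$, let $\Pi_\lambda$ be the spectral projection, and put $\Pi=\sum_\lambda\Pi_\lambda$. Solving (6.2) backwards produces a convergent sum of errors, and gives

$$\Pi_\lambda m_r=e^{(r-r_1)A}\Pi_\lambda m_{r_1}+O(\varepsilon),\qquad r\le r_1.\tag{6.4}$$

The first term on the right is $e^{\lambda r}$ times a polynomial in $r$ of degree less than $\dim\mathfrak g$.

There are real weights $c_r=O(1/L)$, on the grid points in $[L/8,L/4]$, such that $\sum_rc_rQ(r)=Q(s)$ for all polynomials $Q$ of this degree. Indeed, take $c_r$ to be a polynomial in $r/L$, divided by the number of these points. The Gram matrix of the resulting equations converges to an invertible matrix, and $s/L$ is bounded. Define

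$$\hat m=\sum_\lambda\sum_rc_re^{\lambda(s-r)}\Pi_\lambda\tilde m_r,\qquad m^*=e^{(s-r_1)A}\Pi m_{r_1}.$$

Both are real and lie in the range of $\Pi$, which is contained in $\mathfrak m$. By (6.3) and (6.4), the bias of $\hat m$ as an estimator of $m^*$ is $O(\varepsilon e^{s/2}e^{-L/16})$. Its variance is at most

$$C\varepsilon^2e^sL^{-2}\sum_{r,r'}e^{-|r-r'|/2}\le C\varepsilon^2e^s/L.$$

By (6.1), $\hat m-m^*\to0$ in probability.

Our estimator of $P_p$, in the transformed coordinates, is $e^{sv}e^{\hat m}\pi$. Since $\hat m$ need not be small, we compare it with the truth by restarting the recursion at $r_1$. Put $u=e^{(r_1-s)A}\hat m$. On the event $|\hat m-m^*|\le1$, (6.1) and (6.2) give $|u|\le L^C\varepsilon^{3/4}$. The sequence $e^{-u}e^{-r_1v}g_r$, $r\ge r_1$, is a $C\varepsilon$-chain with initial displacement

$$m(e^{-u}e^{m_{r_1}})=m_{r_1}-u+O(\varepsilon).$$

By (4.1), as long as its displacements $m'_r$ remain small, they satisfy

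$$m'_r=e^{(r-r_1)A}(I-\Pi)m_{r_1}-e^{(r-s)A}(\hat m-m^*)+O\big(\varepsilon W(s-r_1)\big).$$

Choose $\Delta'\in(0,1/2)$ larger than the real parts of all the remaining eigenvalues of $A$. Uniformly in $r_1\le r\le s$, the three terms are

$$O(\varepsilon e^{\Delta's}),\qquad O(|\hat m-m^*|),\qquad O(L^Ce^{-L/8}).$$

All tend to zero in probability, so with probability tending to one the recursion remains valid up to $s$. It gives $g_s\pi=e^{sv}e^{\hat m}e^{m'_s}\pi$. The loss is therefore at most $C\varepsilon+\omega(|m'_s|)=o_P(1)$. Since the loss is bounded and $M$ is arbitrary, $R_n(p)\to0$. $\square$

## 7. Comparison with the classical conditions

For $b(h)=h^\tau$ we have $h_n=n^{-1/(1+2\tau)}$ and $\varepsilon_n=h_n^\tau$. If $A$ is diagonalizable and $\Delta>0$, then $W(s)\asymp e^{\Delta s}$. Theorems 5.1, 5.2 and 6.1, together with the estimator $\hat P_p$ for $p>h_n$, now give (1.5).

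For $d=1$ and $G=\mathcal A$, the function $W(s)$ has order $1+s$, $1+s^2$ or $e^{-\gamma s}$, according as $\gamma>0$, $\gamma=0$ or $\gamma<0$. These are the factors in the classical limit theorem for tail probability estimators [de Haan and Ferreira (2006), Section 4.4]. Our results show that, for the loss (1.3), they cannot be improved when $\gamma>-1/2$. For $\gamma<-1/2$, no estimator reaches beyond the sample.

Now let $d\ge2$, and let $\gamma_1,\dots,\gamma_{d-1}$ be the eigenvalues of the block of $v$ that maps $x$ to $x$. If $G$ acts by a location and scale change on each coordinate separately, the eigenvalues of $A$ are $0$, $-\gamma$ and the $-\gamma_i$. Then $\Delta<1/2$ says that all indices exceed $-1/2$. If $G=\mathcal A$, the map $A$ also has the eigenvalues $\gamma_j-\gamma_i$ and $\gamma-\gamma_i$. Hence

$$\Delta=\max\Big\{0,\ -\gamma,\ \max\big(0,\gamma,\max_i\operatorname{Re}\gamma_i\big)-\min_i\operatorname{Re}\gamma_i\Big\}.$$

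As an example, let $Y$ be Pareto with extreme value index $\gamma>0$, and let $X=cY+Y^\alpha U$. Here $0\le\alpha<1$, and $U$ is standard normal and independent of $Y$. The law of $(X,Y)$ is a limit law satisfying (CR), and for $G=\mathcal A$ we find $\Delta=(1-\alpha)\gamma$. When $\alpha=0$, the condition $\Delta<1/2$ says that $Y$ has finite variance. The finite variance condition in this regression and the condition $\gamma>-1/2$ at an endpoint are thus instances of the same criterion.

The example also shows the value of knowing the coordinates. Take $\alpha=0$, $\gamma=1/4$ and $b(h)=h$. If $c$ is known, we can use the coordinatewise group for $(X-cY,Y)$. Then $W(s)\asymp1+s$, and consistent estimation is possible exactly when $\log(1/p_n)=o(n^{1/3})$. For $G=\mathcal A$, it is possible exactly when $p_n\gg n^{-5/3}$.

## 8. Automatic bandwidth selection

The bandwidth $h_n$ depends on $b$. To avoid this, we check the extrapolations from each bandwidth against the more extreme observations in the same sample. This is a version of the method of Lepski (1990). Related rules for a positive extreme value index are given by Drees and Kaufmann (1998) and Carpentier and Kim (2015).

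Let $\lambda_n=c_d(\log\log n)^{1/2}$, where $c_d$ is a sufficiently large constant depending only on $d$. Let $\hat h$ be the largest $h\in\{1,1/2,1/4,\dots\}$ such that

$$\rho(\hat P_{h,q},\hat P_q)\le\lambda_n(nq)^{-1/2}\qquad\text{for all }q\le h.\tag{8.1}$$

The condition always holds for $h\le\lambda_n^2/n$. The rule uses neither $\pi$ nor $b$.

**THEOREM 8.1.** *Suppose that $\Delta<1/2$ and that* (CL) *holds, as it does under* (CR). *With probability tending to one, uniformly over $P\in\mathcal P_n$,*

$$\rho(\hat P_{\hat h,p},P_p)\le C\lambda_n\varepsilon_nW\big(\log(h_n/p)\big)\qquad\text{for all }0<p\le h_n/2.$$

PROOF. Apply Lemma 3.1(iii) with $t=2\log\log n$ to the dyadic levels in $[1/n,1]$. Between these levels use Lemma 3.1(i), and below $1/n$ use $\xi_q\le1$. If $c_d$ is large enough, then with probability tending to one,

$$\xi_q\le\tfrac12\lambda_n(nq)^{-1/2}\qquad\text{for all }q\le1.\tag{8.2}$$

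Let $h^*$ be the dyadic number in $(h_n/2,h_n]$. Since $\Delta<1/2$, we have $W(s)\le Ce^{s/2}$. By (4.2) and (CL),

$$\sup_{q\le h^*}(nq)^{1/2}\rho(\hat P_{h^*,q},P_q)\le C(nh^*)^{1/2}(\varepsilon_n+\xi_{h^*})=O_P(1).$$

Together with (8.2), this shows that $h^*$ satisfies (8.1) with probability tending to one. In that case $\hat h\ge h^*$.

Work on these events, and put $u=\hat v_{\hat h}$, $\mu=\hat P_{\hat h,h^*}$ and $\varepsilon=\lambda_n\varepsilon_n$. We may assume that $\varepsilon$ is small, since otherwise the assertion is trivial. For all $s\ge0$ we have $\hat P_{\hat h,h^*e^{-s}}=e^{su}\mu$. By (8.1) and (8.2),

$$\rho(e^{au}\mu,P_{h^*e^{-a}})\le C\varepsilon,\qquad0\le a\le1.$$

Transform by an element of $G$ so that $\rho(P_{h^*},\pi)\le3\varepsilon_n$. Taking $a=0$ gives $\rho(\mu,\pi)\le C\varepsilon$. Lemma 3.1(i) and (1.2) then give

$$\rho(e^{au}\pi,e^{av}\pi)\le C\varepsilon,\qquad0\le a\le1.$$

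By (3.2), $(e^{jau})_j$ is a $C\varepsilon$-chain for every step $a\in(0,1]$. The proof of Theorem 4.1 now applies with $\mu,u,h^*$ in place of $\hat P_h,\hat v_h,h$. Under (CL), it bounds the loss by $C\varepsilon W(\log(h^*/p))$, simultaneously for all $p\le h^*$. $\square$

## References

BALKEMA, G. and EMBRECHTS, P. (2007). *High Risk Scenarios and Extremes: A Geometric Approach.* European Mathematical Society, Zürich.

BARP, A., BRIOL, F.-X., DUNCAN, A. B., GIROLAMI, M. and MACKEY, L. (2019). Minimum Stein discrepancy estimators. *Adv. Neural Inf. Process. Syst.* **32**.

BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

CARPENTIER, A. and KIM, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25** 1133–1144.

DREES, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29** 266–294.

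DREES, H. and KAUFMANN, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* **75** 149–172.

DUDLEY, R. M., SIDENKO, S. and WANG, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Ann. Statist.* **37** 939–960. Longer version: arXiv:0801.3052.

FOUGÈRES, A.-L. and SOULIER, P. (2012). Estimation of conditional laws given an extreme component. *Extremes* **15** 1–34.

GROENEBOOM, P., LOPUHAÄ, H. P. and DE WOLF, P. P. (2003). Kernel-type estimators for the extreme value index. *Ann. Statist.* **31** 1956–1995.

DE HAAN, L. and FERREIRA, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

DE HAAN, L. and SINHA, A. K. (1999). Estimating the probability of a rare event. *Ann. Statist.* **27** 732–759.

HALL, P. and WELSH, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

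HEFFERNAN, J. E. and RESNICK, S. I. (2007). Limit laws for random vectors with an extreme component. *Ann. Appl. Probab.* **17** 537–571.

HEFFERNAN, J. E. and TAWN, J. A. (2004). A conditional approach for multivariate extreme values. *J. Roy. Statist. Soc. Ser. B* **66** 497–546.

HUDSON, W. N., JUREK, Z. J. and VEEH, J. A. (1986). The symmetry group and exponents of operator stable probability measures. *Ann. Probab.* **14** 1014–1023.

KENT, J. T. and TYLER, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

MEERSCHAERT, M. M. and SCHEFFLER, H.-P. (1999). Moment estimator for random vectors with heavy tails. *J. Multivariate Anal.* **71** 145–159.

RANGA RAO, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.

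SMITH, R. L. (1987). Estimating tails of probability distributions. *Ann. Statist.* **15** 1174–1207.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

VIRTA, J., LIETZÉN, N., VIITASAARI, L. and ILMONEN, P. (2020). Latent model extreme value index estimation. arXiv:2003.10330.

WEISSMAN, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* **73** 812–815.

WOODROOFE, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* **43** 113–122.
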